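# Optimal Sampling Sets Transfer Across Graphon Random Graphs at Every Rate Above Nyquist

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sampling of bandlimited signals on random graphs generated by a graphon bounded away from $0$ and $1$. The dimension $\rho N$ of the signal space and the number $\alpha N$ of samples are both proportional to the number $N$ of nodes. For every $\alpha>\rho$ we prove that, with high probability, every set of $\alpha N$ nodes is a uniqueness set, and we determine all singular values of its sampling matrix up to constant factors. We then split the least-squares error of every set into two terms. One is a continuous functional of the subset of $[0,1]$ that the set induces. The other is a residual that a bounded number of random nodes makes arbitrarily small. It follows that the optimal error converges, and that an optimal set on one graph of bounded size yields a nearly optimal set on any larger graph, without reading its edges. On Erdős–Rényi graphs all sets have the same limiting error, $\rho(1-\rho)/(\alpha-\rho)$.

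## I. Introduction

Sampling theory on graphs asks which nodes determine a bandlimited signal, and which do so with the least sensitivity to noise [1]–[3]. For a signal space of dimension $k$, suitably weighted random sampling succeeds with $O(k\log k)$ nodes [4]. Restricted invertibility finds one stable set of size close to $k$ when the spectral projection is available [5]. Neither approach identifies the smallest achievable reconstruction error.

Parada-Mayorga and Ribeiro [6] proposed to optimize on a small graph and carry the result to large graphs through a common graphon. They proved that the removable constant of a fixed subset of $[0,1]$ is continuous in the graphon shift operator. Le, Ruiz and Jegelka [7] obtained consistency results for uniqueness sets with a fixed number of frequencies. The experiments in [6], however, measure least-squares error with $0.05N$ samples and a bandwidth between $85\%$ and $100\%$ of that number. Convergence of the shift operator gives no information about most of these eigenvectors. The same paper closes by asking for a theory of *probably optimal* sampling sets when the graphon generates graphs at random.

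We develop such a theory, for least-squares error and proportional bandwidth. Our first contribution is the following.

**(C1)** On dense random graphs with arbitrary mean, every set of $k+\varepsilon N$ nodes is a uniqueness set and satisfies a weighted sampling inequality.

The closest published result known to us is the no-gaps theorem of Rudelson and Vershynin [8], which treats one eigenvector at a time. Rebrova and Salanevich [9] pointed out the need for results on submatrices of the eigenvector matrix. Here we treat a whole spectral subspace, down to the Nyquist count $k$. The weight is necessary, since the unweighted inequality already fails for two communities. It leads to the next contribution.

**(C2)** One explicit deterministic operator gives all singular values of every such sampling matrix, up to constant factors.

With the small singular values under control, we can pass to the limit in the error.

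**(C3)** Uniformly over all sampling sets, the error is a continuous graphon functional plus a term comparable to the trace of that operator.

Uniformity allows comparison with the best of all $\binom Nm$ sets of size $m$, which gives our main conclusion.

**(C4)** The transfer method of [6], supplemented by a bounded number of random nodes, is asymptotically optimal.

Sections II and III introduce the sampling problem and the random model. Section IV states the results and the algorithm. Section V gives examples, and Section VI discusses limitations. The proofs are in the appendices.

## II. Graph Signal Processing

Let $G$ be an undirected graph on $\{1,\dots,N\}$ whose shift operator is its adjacency matrix $A$. Eigenvalues $\lambda_j(\cdot)$ are ordered by decreasing modulus. For $\Omega\subset\mathbb R$, let $\mathcal{PW}_\Omega(G)$ be the span of the eigenvectors with eigenvalue in $\Omega$. As in [6], $\mathcal{PW}_\omega(G)$ corresponds to $\Omega=\{|\lambda|\ge\omega\}$.

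We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_E$ for the orthogonal projection onto $E$. For a node set $\mathcal S$, the space of signals supported on it is $\mathbb R^{\mathcal S}$, the projection onto that space is $\Pi_{\mathcal S}$, and $x_{\mathcal S}=\Pi_{\mathcal S}x$.

### A. Sampling Signals on Graphs

Let the columns of $U$ be an orthonormal basis of a $k$-dimensional signal space. Let $t_1\le\dots\le t_k$ be the eigenvalues of $U^{\mathsf T}\Pi_{\mathcal S}U$, that is, the squared singular values of the sampling matrix.

**Definition 1.** The set $\mathcal S$ is a *uniqueness set* if $t_1>0$. Its *reconstruction error* is
$$\operatorname{MSE}(G,\mathcal S)=\frac1N\sum_{j=1}^k\frac1{t_j}.$$

This is the mean squared error per node of least-squares reconstruction from samples with white noise of unit variance.

**Remark 1.** The removable-set criterion [1], [6] certifies uniqueness when $\omega>\|A\Pi_{\mathcal S^c}\|$. If all degrees and $|\mathcal S^c|$ are of order $N$, so is this norm. Since $\dim\mathcal{PW}_\omega(G)\le N^2/\omega^2$ for weights in $[0,1]$, the criterion then covers only boundedly many frequencies.

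## III. Graphons and Random Graphs

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and $T_W$ is its integral operator [10]. Let $I_1,\dots,I_N$ be the equipartition of $[0,1]$. A matrix induces a step graphon on this partition. A node set induces the indicator $\chi_{\mathcal S}$ of $\bigcup_{i\in\mathcal S}I_i$.

**Definition 2.** A graph is *$\kappa$-random* if $A$ has zero diagonal and the entries $A_{ij}$, $i<j$, are independent, lie in $[0,1]$, and have variance at least $\kappa>0$. A sequence $(G_N)$ of unweighted $\kappa$-random graphs is *$W$-random* if the graphons $W_N$ induced by $\mathbb EA$ converge to $W$ in $L_2$.

For example, if $W(1-W)\ge\kappa$, one may join $i$ and $j$ with probability equal to the average of $W$ on $I_i\times I_j$.

Limits of sampling sets belong to the space $\mathcal D$ of measurable *densities* $a:[0,1]\to[0,1]$. We give it the metric
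$$\mathsf d(a,a')=\sup_u\Big|\int_0^u(a-a')\Big|.$$
This metric induces the weak-* topology, so $\mathcal D$ is compact.

### A. The Residual Operator

Let $T=\mathbb EA/N$, the matrix of $T_{W_N}$ on step functions. Put
$$\|x\|_-=\|(I+NT^2)^{-1/2}x\|.$$
This norm discounts the directions in which $\mathbb EA$ exceeds $\sqrt N$, the size of the edge fluctuations.

**Definition 3.** The *residual operator* of $\mathcal S$ is
$$\Theta_{\mathcal S}=T\,(I+NT\Pi_{\mathcal S}T)^{-1}\,T.$$
Its eigenvalues are $\theta_1\ge\theta_2\ge\cdots$.

This operator decreases as $\mathcal S$ grows, and $0\preceq\Theta_{\mathcal S}\preceq T^2$. In particular $\operatorname{tr}\Theta_{\mathcal S}\le1$. It refines the graphon removable constant $\Lambda_{\mathcal S^c}=\|T\Pi_{\mathcal S^c}\|$ of [6], because
$$\theta_1=\max_{y\ne0}\frac{\|Ty\|^2}{\|y\|^2+N\|(Ty)_{\mathcal S}\|^2}\le\max\{\Lambda_{\mathcal S^c}^2,1/N\}.\tag{1}$$

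## IV. Sampling of Signals: From Small Random Graphs to Large Ones

The first two theorems require no limit graphon.

**Theorem 1.** Fix $\kappa,\varepsilon\in(0,1)$ and $b\in\mathbb N$. There are $c>0$ and $N_0$ such that every $\kappa$-random graph with $N\ge N_0$ has the following property with probability at least $1-e^{-cN}$. For every union $\Omega$ of at most $b$ intervals and every $\mathcal S$ with $|\mathcal S|\ge\dim\mathcal{PW}_\Omega(G)+\varepsilon N$,
$$\|x_{\mathcal S}\|\ge c\,\|x\|_-\qquad\text{for all }x\in\mathcal{PW}_\Omega(G).$$
In particular, every such $\mathcal S$ is a uniqueness set.

*Proof.* See Appendices A and B. ∎

Both $\Omega$ and $\mathcal S$ may be chosen after seeing the graph. The rate is sharp, since a uniqueness set needs at least $\dim\mathcal{PW}_\Omega(G)$ nodes. The next result shows that the norm $\|\cdot\|_-$ captures the true conditioning.

**Theorem 2.** Fix $\kappa,\varepsilon\in(0,1)$. There are $c,C>0$ such that, for large $N$, a $\kappa$-random graph has the following property with probability at least $1-e^{-cN}$. Whenever $k=\dim\mathcal{PW}_\omega(G)\ge\varepsilon N$ and $|\mathcal S|\ge k+\varepsilon N$,
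$$c\,(1+N\theta_j)\le\frac1{t_j}\le C\,(1+N\theta_j),\qquad j=1,\dots,k.\tag{2}$$
In particular, $\operatorname{MSE}(G,\mathcal S)\le2C$ for every such set.

*Proof.* See Appendix C. ∎

Now let $(G_N)$ be $W$-random and fix $0<\rho<\alpha<1$. The signal space is $\mathcal{PW}_\omega(G_N)$ with $\omega=|\lambda_{\lceil\rho N\rceil}(A)|$. Sampling sets have size $m=\lfloor\alpha N\rfloor$.

**Theorem 3.** There are a continuous function $\mathcal E_W$ on $\mathcal D$ and constants $c,C>0$ such that
$$c\operatorname{tr}\Theta_{\mathcal S}-o(1)\le\operatorname{MSE}(G_N,\mathcal S)-\mathcal E_W(\chi_{\mathcal S})\le C\operatorname{tr}\Theta_{\mathcal S}+o(1).\tag{3}$$
The terms $o(1)$ tend to zero in probability, uniformly over all sets of size $m$. The constants depend only on $\kappa,\rho,\alpha$. When $\int a=\alpha$, the value $\mathcal E_W(a)$ depends only on $a$, $\rho$ and the variance graphon $W(1-W)$.

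*Proof.* See Appendix D, where $\mathcal E_W$ is constructed. ∎

Thus the variance of the edges determines the first term of the error, while their mean controls the second.

### A. Approximation of Optimal Sampling Sets in Large Random Graphs

By (3), a transfer method should preserve the induced density and keep the residual small.

**Algorithm 1.** The input is a density $a$, a target size $N$, and an integer $q\le m$. To transfer a set $\mathcal S_n$ from $G_n$, take $a=\chi_{\mathcal S_n}$.

1. Select the nodes $i$ with $\big\lfloor N\int_0^{i/N}a\big\rfloor>\big\lfloor N\int_0^{(i-1)/N}a\big\rfloor$.
2. Add a uniformly random set $\mathcal J$ of $q$ nodes.
3. Add or delete arbitrary nodes outside $\mathcal J$ to reach size $m$.

For an indicator $a$, Step 1 is the algorithm of [6] with a specific rule for partly covered intervals. Let $\operatorname{OPT}(G_N)=\min_{|\mathcal S|=m}\operatorname{MSE}(G_N,\mathcal S)$.

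**Theorem 4.** In probability,
$$\operatorname{OPT}(G_N)\longrightarrow\min\Big\{\mathcal E_W(a):a\in\mathcal D,\ \int a=\alpha\Big\}.$$
Moreover, for every $\gamma>0$ there are $q$ and $n_0$ with the following property. For any $N\ge n\ge n_0$, with probability at least $1-\gamma$, Algorithm 1 maps every set $\mathcal S_n$ of size $\lfloor\alpha n\rfloor$ to a set $\mathcal S_N$ satisfying
$$\operatorname{MSE}(G_N,\mathcal S_N)-\operatorname{OPT}(G_N)\le\operatorname{MSE}(G_n,\mathcal S_n)-\operatorname{OPT}(G_n)+\gamma.$$

*Proof.* See Appendix E. ∎

Neither $q$ nor $n_0$ depends on $N$. Any method can be used on the small graph, and its optimality gap increases by at most $\gamma$ under transfer. The transfer takes $O(N)$ operations.

## V. Examples

**Erdős–Rényi graphs.** Let all edge probabilities equal $p\in(0,1)$. Appendix D shows that $\mathcal E_W(a)=\int t^{-1}d\nu_a(t)$, where $\nu_a$ is the limit of $N^{-1}\sum_j\delta_{t_j}$. For constant variance, the tree sums (11) are the mixed moments of a semicircular element and a free projection. Hence $\nu_a$ is the law associated with two free projections of traces $\rho$ and $\alpha$ [11], [12]. It has an atom $(\alpha+\rho-1)_+$ at $1$ and density
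$$\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi t(1-t)},\qquad t_\pm=\big(\sqrt{\alpha(1-\rho)}\pm\sqrt{\rho(1-\alpha)}\big)^2.$$
By (1), $\theta_1=O(1/N)$, and $\sum_{j\ge2}\theta_j\le\sum_{j\ge2}\lambda_j(T)^2\le1/N$. Integration gives
$$\max_{|\mathcal S|=m}\Big|\operatorname{MSE}(G_N,\mathcal S)-\frac{\rho(1-\rho)}{\alpha-\rho}\Big|\longrightarrow0$$
in probability. The best and the worst set are asymptotically equivalent, and their error diverges as $\alpha\downarrow\rho$.

**Two communities with equal variances.** Take two equal blocks, with edge probability $p\ne1/2$ inside blocks and $1-p$ between them. Then $\mathcal E_W$ is as above. Let $\alpha\le1/2$ and let $\mathcal S$ lie in the first block. Some block-constant $y$ of bounded norm has $Ty$ within $O(1/N)$ of a unit vector supported on the second block. By (1), $\theta_1$ is bounded below. Thus $t_1$ has order $1/N$, and the residual in (3) does not vanish.

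**Weakly coupled communities.** Take edge probability $1/2$ inside two equal blocks and $p$ between them. The variance graphon has constant row integrals, so $a\equiv\alpha$ again gives $\rho(1-\rho)/(\alpha-\rho)$. Suppose instead that $a$ is supported on one block. As $p\to0$, the tree sums converge to those of decoupled blocks, so $\nu_a$ tends to a measure with an atom at $0$. Hence $\mathcal E_W(a)\to\infty$. The choice of density can therefore change the error by an arbitrarily large factor.

## VI. Conclusions and Discussion

On graphon random graphs, every sampling rate above Nyquist gives uniqueness and bounded error for all sampling sets. The optimal error is the value of a variational problem on $[0,1]$, and one graph of bounded size solves that problem to any prescribed accuracy.

The results are asymptotic, and our constants are too weak to prescribe practical values of $n_0$. As in [6], transfer uses node labels aligned with $[0,1]$. The variance assumption excludes sparse graphs and the deterministic weighted graphs simulated in [6]. Some such assumption is needed, since samples in one component of a disconnected graph say nothing about another. We do not know whether $0<W<1$ almost everywhere suffices.

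## Appendix A. Auxiliary Results

Throughout, $N$ is large and $c,C$ may change from line to line. Write
$$H=A/\sqrt N=D+X,\qquad D=\mathbb EH=\sqrt N\,T,\qquad\sigma_{ij}=\mathbb EX_{ij}^2.$$
Then $\|H\|_F^2,\|D\|_F^2\le N$, $\|De_i\|\le1$, and $\kappa/N\le\sigma_{ij}\le1/N$ for $i\ne j$. Let $R=R(z)=(H-z)^{-1}$, and let $n_H(I)$ count the eigenvalues of $H$ in $I$.

Let $\tilde X$ be a symmetric centered Gaussian matrix, independent of $X$. Its entries are independent up to symmetry, with variances $\sigma_{ij}$ off the diagonal and $2\kappa/N$ on it. Decompose it into independent Gaussian matrices, $\tilde X=\Gamma+\Gamma'$, where $\Gamma$ has density proportional to $\exp(-N\operatorname{tr}\Gamma^2/4\kappa)$. For a square matrix $Y$ put $Y_{\mathcal R}=\Pi_{\mathcal R}Y\Pi_{\mathcal R}$.

We use four standard facts.

**(F1)** There is an absolute $K\ge1$ with $\mathbb P(\|Y\|>Kt)\le e^{-7Nt^2}$ for $t\ge1$ and $Y\in\{X,\Gamma,\Gamma'\}$ [13, Sec. 4.4]. Hence $(\mathbb E\|X\|^{pN})^{1/N}\le C_p$ for fixed $p$.

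**(F2)** Let $Z$ be a function of independent variables. Let $\mathsf V$ be the sum, over these variables, of the squared largest change in $Z$ obtained by altering that variable alone. Then $\|Z-\mathbb EZ\|_{L^p}\le C\sqrt p\,\|\sqrt{\mathsf V}\|_{L^p}$ for $p\ge2$ [14, Thm. 15.5].

**(F3)** If $\|Y\|\le y$ and $D+Y$ is invertible, then
$$\frac{\|x\|_-}{1+y}\le\|(D+Y)^{-1}x\|\le\big(1+(1+y)\|(D+Y)^{-1}\|\big)\|x\|_-.$$
This follows from $\|x\|_-=\|(D-\mathrm i)^{-1}x\|$ and the resolvent identity.

**(F4)** The functions $(\lambda-z)^{-1}$ with $z\notin\mathbb R\cup\{\mathrm i\}$ span a dense subspace of $C_0(\mathbb R)$.

The first lemma is a global isotropic law, proved by the usual self-consistent equation method; see [15]. We include the proof because $D$ is unbounded and we need errors measured in $\|\cdot\|_-$.

**Lemma 1.** Fix $z$ with $\operatorname{Im}z>0$ and $t\in(0,1)$. Let $\Xi$ be diagonal with $\Xi_{ii}=\sum_j\sigma_{ij}\mathbb ER_{jj}$. Put $M=(D-z-\Xi)^{-1}$ and $s(z)=N^{-1}\operatorname{Im}\mathbb E\operatorname{tr}R$. For deterministic $u,v$ with $\|u\|_-,\|v\|_-\le1$,
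$$|u^{\mathsf T}(\mathbb ER-M)v|\le C_zN^{-1/2},\qquad\mathbb P\big(|u^{\mathsf T}(R-M)v|>t\big)\le e^{-c_{z,t}N}.$$
Also $\operatorname{Im}(z+\Xi)\succeq\kappa s(z)I$, $\|M\|\le1/(\kappa s(z))$, and $s(z)\le2/\sqrt\kappa$.

*Proof.* Let $J=e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}$, and let $R_\xi$ be the resolvent of $H+\xi J$, where $|\xi|\le N^{-1/2}$. Then
$$R_\xi=R-\xi RJR+\xi^2RJR_\xi JR.\tag{4}$$
Put $u'=Ru$ and $w=Rv$. Altering $X_{ij}$ changes $u^{\mathsf T}Rv$ by at most
$$N^{-1/2}(|u'_iw_j|+|u'_jw_i|)+CN^{-1}(|u_i'|+|u_j'|)(|w_i|+|w_j|).$$
By (F3), $\mathsf V\le C\|u'\|^2\|w\|^2/N\le C(1+\|X\|)^4/N$. Thus (F1) and (F2) give
$$\|u^{\mathsf T}(R-\mathbb ER)v\|_{L^p}\le C\sqrt{p/N},\qquad2\le p\le N.$$
Markov's inequality with $p=cN$ gives exponential concentration. Taking $p=2$ gives $\operatorname{Var}R_{jj}\le C/N$.

For the mean, take $\xi=-X_{ij}$, so that $R_\xi$ is independent of $X_{ij}$. We have $\|R_\xi JR_\xi v-RJw\|\le CN^{-1/2}(|w_i|+|w_j|)$. Hence (4) yields
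$$\mathbb E[X_{ij}w_j]=-\sigma_{ij}\mathbb E[R_{jj}w_i+R_{ji}w_j]+O\big(N^{-3/2}\,\mathbb E(|w_i|+|w_j|)\big).$$
Since $\|\Xi\|,\|M\|\le1/\operatorname{Im}z$, the vector $a=Mu$ has bounded norm by (F3). Using $M-R=M(X+\Xi)R$, we obtain
$$u^{\mathsf T}(M-\mathbb ER)v=\sum_{i,j}a_i\sigma_{ij}\mathbb E[(\mathbb ER_{jj}-R_{jj})w_i]-\sum_{i,j}a_i\sigma_{ij}\mathbb E[R_{ji}w_j]+O(N^{-1/2}).$$
Both sums are $O(N^{-1/2})$ by Cauchy–Schwarz, the variance bound, and $\|R\|_F\le C\sqrt N$.

Finally, $\operatorname{Im}\Xi_{ii}\ge\kappa s(z)-1/(N\operatorname{Im}z)$. This gives the two matrix bounds. Then $s(z)\le1/(\kappa s(z))+o(1)$ gives the last claim. ∎

**Lemma 2.** For a fixed interval $I$ of length $\ell$, we have $n_H(I)\le6\ell N/\sqrt\kappa$ with probability at least $1-e^{-cN}$. For a fixed compactly supported Lipschitz function $\varphi$, put $e_N(\varphi)=\mathbb E\operatorname{tr}\varphi(D+\tilde X)$. For fixed $t>0$,
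$$\mathbb P\big(|\operatorname{tr}\varphi(H)-e_N(\varphi)|>tN\big)\le e^{-cN},$$
$$\mathbb P\big(|\operatorname{tr}\varphi(D+\tilde X)-e_N(\varphi)|>tN\big)\le e^{-7N}.$$

*Proof.* Applied to the coordinate vectors, Lemma 1 shows that $N^{-1}\operatorname{tr}R(z)$ concentrates exponentially. If $z$ is the center of $I$ plus $\mathrm i\ell$, then $n_H(I)\le2\ell\operatorname{Im}\operatorname{tr}R(z)$. This proves the first claim.

The third derivative of $\operatorname{tr}R$ in one entry is bounded. Replacing the entries of $X$ successively by those of $\tilde X$ therefore changes $\mathbb E\operatorname{tr}R$ by $O(\sqrt N)$. The added diagonal has expected norm $o(1)$ and contributes $o(N)$. Now (F4) proves the second claim.

The third is Gaussian concentration, since $\operatorname{tr}\varphi$ is $O(\sqrt N)$-Lipschitz in the Frobenius norm. ∎

**Lemma 3.** There is $t_0=t_0(\kappa,\varepsilon)>0$ with the following property. To each node set $\mathcal B$ with $|\mathcal B|\le\varepsilon N/32$ assign a deterministic subspace $\mathcal Y_{\mathcal B}$ of dimension at most $3\varepsilon N/32$. With probability at least $1-2e^{-N}$,
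$$\|(Xv+y)_{\mathcal S}\|>t_0$$
for all such $\mathcal B$, all $|\mathcal S|\ge\varepsilon N$, all $y\in\mathcal Y_{\mathcal B}$, and all unit $v\in\mathbb R^{\mathcal B}$ with $\|v\|_\infty\le t_0$.

*Proof.* Fix $\mathcal B$ and $\mathcal S$, and put $\mathcal S'=\mathcal S\setminus\mathcal B$. On $\{\|X\|\le K\}$, a violation has $\|y_{\mathcal S'}\|\le K+1$. Take $t_0$-nets within the sets of allowed $v$ and $y_{\mathcal S'}$. There are at most $(C/t_0)^{\varepsilon N/8}$ pairs of net points, and a violation gives a pair with $\|(Xv+y)_{\mathcal S'}\|\le(K+2)t_0$.

Since $|\mathcal S'|\ge\varepsilon N/2$, at least $\varepsilon N/4$ of these coordinates then have modulus at most $2(K+2)t_0/\sqrt{\varepsilon N}$. The variables $\sqrt N(Xv)_i$, $i\in\mathcal S'$, are independent. Each is a sum of independent centered terms bounded by $t_0$, with total variance at least $\kappa$. By Berry–Esseen, each coordinate is that small with probability at most $Ct_0$.

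The union bound over sets, net points and choices of small coordinates is at most $C^Nt_0^{\varepsilon N/8}$. Choose $t_0$ small. ∎

The next lemma is the source of the sharp threshold.

**Lemma 4.** Let $\mathcal Z\subset E\subset\mathbb R^{\mathcal R}$ be deterministic subspaces. Let $B$ be deterministic and symmetric, with $BE\subset\mathbb R^{\mathcal R}$ and $\|B\Pi_E\|\le L$. Let $\mathcal P$ be the spectral subspace of $B+\Gamma_{\mathcal R}$ for a fixed Borel set. For $\eta\in(0,1/2)$ and $\gamma>0$, the following three events occur together with probability at most $C_{\kappa,L}^N\,\eta^{\gamma N}$:

- $\|\Gamma_{\mathcal R}\|\le L$;
- $\dim\mathcal P+\dim\mathcal Z\le\dim E-\gamma N$;
- some unit vector of $\mathcal Z$ is within $\eta$ of $\Pi_E\mathcal P$.

*Proof.* For a unit vector $y\in E$, let $\mathcal A_y$ be the event that the dimension bound holds and $\operatorname{dist}(y,\Pi_E\mathcal P)\le2\eta$. Given another unit vector $y'\in E$, let $O=I-2ee^{\mathsf T}$, with $e\in E$, reflect $y$ to $y'$.

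The matrix $\Delta=OBO-B$ is supported on $\mathcal R\times\mathcal R$ and has nuclear norm at most $8L$. The map $\Gamma_{\mathcal R}\mapsto O\Gamma_{\mathcal R}O+\Delta$ preserves Lebesgue measure and replaces $\mathcal P$ by $O\mathcal P$. Since $O$ commutes with $\Pi_E$, it sends $\mathcal A_y$ to $\mathcal A_{y'}$. On $\{\|\Gamma_{\mathcal R}\|\le L\}$ it increases $\operatorname{tr}\Gamma_{\mathcal R}^2$ by at most $80L^2$. Consequently,
$$\mathbb P(\mathcal A_y,\ \|\Gamma_{\mathcal R}\|\le L)\le e^{20L^2N/\kappa}\,\mathbb P(\mathcal A_{y'}).$$

Average over a uniform unit vector $y'\in E$. By comparison of volumes, it lies within $2\eta$ of a fixed subspace of codimension $r$ with probability at most $2^{N/2}(2\eta)^r$. The left side is therefore at most $C^N\eta^{\dim\mathcal Z+\gamma N}$. Sum over an $\eta$-net of the unit sphere of $\mathcal Z$, of size at most $(3/\eta)^{\dim\mathcal Z}$. ∎

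To use this for discrete edges, we compare exponentially small probabilities. Lindeberg replacement in a smoothed minimum is a known method [16], [17], as is its combination with leave-one-out bounds [18]. We apply it multiplicatively, to a small power of the partition function.

**Lemma 5.** Fix $d\in\mathbb N$, $\mu\ge1$ and $\delta\in(0,1)$, and let $|\mathcal R|\ge N/2$. Let $\mathcal C$ be any deterministic set of pairs $(V,Y)$ of real $N\times d$ matrices whose rows vanish outside $\mathcal R$ and have norm at most $\mu/\sqrt N$. Put
$$\tilde p=\mathbb P\big(\exists(V,Y)\in\mathcal C:\|\tilde X_{\mathcal R}V-Y\|_F\le\delta\big).$$
Then, for $N\ge N_0(d,\mu,\delta)$,
$$\mathbb P\big(\|X_{\mathcal R}\|\le K,\ \exists(V,Y)\in\mathcal C:\|X_{\mathcal R}V-Y\|_F\le\delta/12\big)\le e^{3N}\tilde p+e^{-6N}.$$

*Proof.* Take a $\delta/(12K+12)$-net within $\mathcal C$. Add one auxiliary pair with $V=0$ and all rows of $Y$ in $\mathcal R$ of norm $\delta/\sqrt N$. Call the resulting pairs *states*. Their number is at most $e^{N/\vartheta}$ for a constant $\vartheta\in(0,1]$. Put $\beta=36/(\vartheta\delta^2)$.

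Consider any symmetric zero-diagonal array $(\xi_{ij})$ on $\mathcal R$ with independent centered entries, each either bounded by $1$ or Gaussian with variance at most $1$. Let $v_i,y_i$ be the rows of $\sqrt NV,\sqrt NY$, and set
$$r_i=N^{-1/2}\sum_j\xi_{ij}v_j-y_i,\qquad\mathcal H=\beta\sum_i\|r_i\|^2,\qquad Z=\sum_{\text{states}}e^{-\mathcal H}.$$
Let $\langle\cdot\rangle$ be the average with weights $e^{-\mathcal H}/Z$.

For fixed $i$, put $r_j'=r_j-N^{-1/2}\xi_{ij}v_i$ and $\mathcal H_i=\beta\sum_{j\ne i}\|r_j'\|^2$. Define $Z_i$ and $\langle\cdot\rangle_i$ from $\mathcal H_i$; they do not involve row $i$ of the array. Let $\mathbb E_i$ be expectation over that row, and let $\psi_i=1+\|r_i\|^3$. We claim
$$\mathbb E_iZ^\vartheta\ge cZ_i^\vartheta,\qquad\mathbb E_i\big(Z^\vartheta\langle\psi_i\rangle\big)^2\le CZ_i^{2\vartheta}.\tag{5}$$

Write $\mathcal H=\mathcal H_i+\beta\|r_i\|^2+\phi$, where
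$$\phi=\frac{2\beta}{\sqrt N}\sum_{j\ne i}\xi_{ij}\,v_i\cdot r_j'+\frac{\beta\|v_i\|^2}{N}\sum_{j\ne i}\xi_{ij}^2.$$
In every state, $\mathbb E_i(\beta\|r_i\|^2+\phi)\le C$. Jensen's inequality gives the first part of (5).

Next, $(Z/Z_i)^\vartheta\le\langle e^{|\phi|}\rangle_i$. As functions of $\|r_i\|$, $\psi_i$ increases and $e^{-\beta\|r_i\|^2}$ decreases. Chebyshev's association inequality thus gives $\langle\psi_i\rangle\le\langle\psi_ie^{-\phi}\rangle_i/\langle e^{-\phi}\rangle_i$. By Jensen's inequality,
$$\big((Z/Z_i)^\vartheta\langle\psi_i\rangle\big)^2\le\langle\psi_ie^{|\phi|}\rangle_i^6\le\langle\psi_i^6e^{6|\phi|}\rangle_i.$$
In a fixed state, $r_i$ has bounded moments of each fixed order. The linear part of $\phi$ is subgaussian with variance proxy $C\mathcal H_i/N$. The quadratic part has bounded exponential moments of each fixed order, for large $N$. So the $\mathbb E_i$-expectation of the right side is at most
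$$C\langle e^{C\mathcal H_i/N}\rangle_i\le C\langle e^{\mathcal H_i}\rangle_i^{C/N}\le C\big(e^{N/\vartheta}/Z_i\big)^{C/N}.$$
This is bounded, because the auxiliary state gives $Z_i\ge e^{-\beta\delta^2N}$. This proves (5).

As a function of one entry $\xi_{ij}$, the energy is quadratic, with $|\mathcal H'|\le CN^{-1/2}(\|r_i\|+\|r_j\|)$ and $|\mathcal H''|\le C/N$. Hence
$$|(Z^\vartheta)'''|\le CN^{-3/2}Z^\vartheta\langle\psi_i+\psi_j\rangle.$$
Replace $\xi_{ij}$ by a Gaussian of the same variance, and expand to second order at zero. The expected Taylor polynomials agree. The integral remainders involve arrays in which this entry is multiplied by a number in $[0,1]$, and (5) applies to those arrays too. By Cauchy–Schwarz, both expected remainders are at most $CN^{-3/2}\mathbb E(Z_i^\vartheta+Z_j^\vartheta)$ in modulus.

By the first part of (5), one replacement therefore changes $\mathbb EZ^\vartheta$ by a factor $1+O(N^{-3/2})$. Start from $\xi=\sqrt NX_{\mathcal R}$ and replace all entries. We get
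$$\mathbb EZ^\vartheta\le e^{C\sqrt N}\,\mathbb E\tilde Z^\vartheta,$$
where $\tilde Z$ is built from the off-diagonal part of $\tilde X_{\mathcal R}$.

On the event to be bounded, some state has Frobenius residual at most $\delta/6$, so $Z^\vartheta\ge e^{-N}$. Always $\tilde Z^\vartheta\le e^N$. Moreover $\tilde Z^\vartheta\le e^{-8N}$ unless some state has Gaussian residual at most $\delta/2$. Such a state is not the auxiliary one. The independent diagonal of $\tilde X$ has norm at most $\delta/(2\mu)$ with probability at least $1/2$, so this exception has probability at most $2\tilde p$.

Markov's inequality now gives the bound $e^{N+C\sqrt N}(2e^N\tilde p+e^{-8N})$, which suffices. ∎

## Appendix B. Proof of Theorem 1

Rescale $\Omega$ so that it refers to eigenvalues of $H$. We first show that a violating signal stays away from certain subspaces of small dimension. We then exclude it by Gaussian comparison. Constants are chosen in the order $\ell,K_1,h,\tau,\eta,\delta,\mu,N_0$. We work on $\{\|X\|\le K\}$, and discard finitely many further events of exponentially small probability, none depending on $\Omega$ or $\mathcal S$.

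**Step 1: Discretizing the band.** Choose $\ell<1/3$ with $60b\ell/\sqrt\kappa\le\varepsilon/8$, and $K_1\in\ell\mathbb N$ with $K_1\ge1+\sqrt{8/\varepsilon}$. Divide $[-K_1,K_1]$ into closed cells of length $\ell$. By Lemma 2, we may assume that each contains at most $6\ell N/\sqrt\kappa$ eigenvalues.

Let $\Omega_0$ be the union of $\{|\lambda|\ge K_1\}$ and the cells meeting $\Omega$. There are boundedly many possible $\Omega_0$. Let $\Omega_r$ be its closed $r\ell$-neighborhood. The set $\Omega_3\setminus\Omega$ is covered by $\{|\lambda|\ge K_1-1\}$ and $10b$ cells. Since $\|H\|_F^2\le N$,
$$n_H(\Omega_3)\le n_H(\Omega)+\varepsilon N/4\le|\mathcal S|-3\varepsilon N/4.\tag{6}$$

For each $\Omega_0$ fix Lipschitz functions $f,\varphi:\mathbb R\to[0,1]$. Take $f=0$ on $\Omega_0$ and $f=1$ off $\Omega_1$. Take $\varphi=0$ on $\Omega_1$ and $\varphi=1$ off $\Omega_2$. By (6) and Lemma 2 with $t=\varepsilon/16$, we need only consider pairs $(\Omega_0,\mathcal S)$ satisfying the deterministic condition
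$$e_N(\varphi)\ge N-|\mathcal S|+11\varepsilon N/16.\tag{7}$$

**Step 2: Excluding structured signals.** For $0<\tau\le\varepsilon/(32(b+2))$, let $F$ be the span of the eigenvectors of $D$ with eigenvalue of modulus greater than $\tau^{-1/2}$. Then $\dim F\le\tau N$. For $|\mathcal B|\le\tau N$, define
$$\mathcal U_{\mathcal B}=F+\mathbb R^{\mathcal B},\qquad E_{\mathcal B}=(\mathcal U_{\mathcal B}+H\mathbb R^{\mathcal B})^\perp.$$
We show that, for suitable $h$ and $\tau$ and all such $\mathcal B$,
$$x\in\mathcal{PW}_\Omega,\quad\|x\|_-=1,\quad\|x_{\mathcal S}\|\le h\quad\Longrightarrow\quad\|\Pi_{E_{\mathcal B}}x\|>h.\tag{8}$$
In this step $C,c_0,c_1$ do not depend on $h$ or $\tau$.

Let $h\le\ell/2$. The grid $h\mathbb Z\cap[-K_1,K_1]$ has at most $3K_1/h$ points. By (6), at least $3\varepsilon N/4$ eigenvalues lie outside $\Omega_3$. So some grid point $\zeta_1$ has at least $\varepsilon hN/(6K_1)$ of them within distance $h$. Deleting those within $2\ell$ of $\zeta_1$ leaves at least $\varepsilon N/2$, from which we obtain a second such point $\zeta_2$. These points are at distance at least $\ell$ from each other and from $\Omega$.

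At $z_j=\zeta_j+\mathrm ih$ we have $N^{-1}\operatorname{Im}\operatorname{tr}R(z_j)\ge\varepsilon/(12K_1)=:2c_0$. By concentration at all grid points, we may assume $s(z_j)\ge c_0$.

Consider any grid point $\zeta$ such that $z=\zeta+\mathrm ih$ has $s(z)\ge c_0$. Lemma 1 gives $\|M\|\le1/(\kappa c_0)$ and $\|\Xi\|\le\|M\|+1$. By (F3), there is $c_1>0$ such that every real $u$ satisfies
$$\operatorname{Im}u^{\mathsf T}Mu=(Mu)^*\operatorname{Im}(z+\Xi)\,Mu\ge2c_1\|u\|_-^2.$$
Apply Lemma 1, with tolerance $c_1/2$, on a $1/4$-net of the unit sphere of each $(\mathcal U_{\mathcal B},\|\cdot\|_-)$. There are at most $(e/\tau)^{\tau N}9^{2\tau N}$ net points in all. If $\tau$ is small enough in terms of $h$, we may therefore assume
$$h\|R(z)u\|^2=\operatorname{Im}u^{\mathsf T}R(z)u\ge c_1\|u\|_-^2\qquad(u\in\mathcal U_{\mathcal B})\tag{9}$$
for all these $z$ and $\mathcal B$.

Suppose (8) fails. Then $x=u+Hv+e$ with $u\in\mathcal U_{\mathcal B}$, $v\in\mathbb R^{\mathcal B}$ and $\|e\|\le h$. Since $\zeta_j$ is separated from $\Omega$, (F3) gives $\|R(z_j)x\|\le C\|R(\mathrm i)x\|\le C$. Also $\|R(z_j)e\|\le1$ and $\|R(z_j)(H-\zeta_j)\|\le1$. Hence
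$$\|R(z_j)(u+\zeta_jv)\|\le C+\|v\|.$$
Using (9) for $j=1,2$ and $|\zeta_1-\zeta_2|\ge\ell$, we obtain
$$\|u\|_-+\|v\|_-\le C\sqrt h\,(1+\|v\|).$$
On the other hand, $1=\|x\|_-\le\|u\|_-+(1+K)\|v\|+h$. For small $h$ this forces $\|v\|\ge1/(2K+4)$.

Since $|v_i|\le\|(I+D^2)^{1/2}e_i\|\,\|v\|_-\le\sqrt2\,\|v\|_-$, we conclude that
$$\|v\|_\infty\le C\sqrt h\,\|v\|,\qquad\|(Xv+Dv+u)_{\mathcal S}\|\le2h\le Ch\|v\|.$$
For small $h$ this contradicts Lemma 3 with $\mathcal Y_{\mathcal B}=\mathcal U_{\mathcal B}+D\mathbb R^{\mathcal B}$. Fix such an $h$, and then $\tau$. This proves (8).

**Step 3: Encoding a violation by linear equations.** Let $\eta\le h/2$; Step 4 fixes it in terms of the constants already chosen. Suppose that $x\in\mathcal{PW}_\Omega$, $\|x\|_-=1$ and $\|x_{\mathcal S}\|\le\eta$.

Apply (F4) to $(\lambda-\mathrm i)f(\lambda)$ and take partial fractions. This gives nonreal poles $z_l$ and coefficients $a_l$, depending only on $f$ and $\eta$, such that
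$$\hat f(\lambda)=\sum_{l=1}^d\frac{a_l}{\lambda-z_l},\qquad|f(\lambda)-\hat f(\lambda)|\le\frac\eta{|\lambda-\mathrm i|}.$$
Choose $\delta<1$ with $2\delta\sum_l|a_l|/|\operatorname{Im}z_l|\le\eta$.

Put $w_l=R(z_l)x$. Since $f(H)x=0$, (F3) gives $\|\sum_la_lw_l\|\le(K+3)\eta$. The real and imaginary parts of the $w_l$ form an $N\times2d$ matrix $V_0$. By (F3), $\|V_0\|_F\le\mu_0$ for a constant $\mu_0$.

Call a row *large* if its norm exceeds $\mu/\sqrt N$. Let $\mathcal B_0$ index the large rows of $V_0$. Obtain $\mathcal B_{r+1}$ by adding to $\mathcal B_r$ the indices of the large rows of $X\Pi_{\mathcal B_r^c}V_0$. Each stage contributes at most $K^2\mu_0^2N/\mu^2$ indices. Put $r_0=\lceil(12K\mu_0/\delta)^2\rceil$, and fix $\mu\ge1$ so large that $|\mathcal B_{r_0}|\le\tau N$.

By pigeonhole, some $r<r_0$ has $\|\Pi_{\mathcal B_{r+1}\setminus\mathcal B_r}V_0\|_F\le\delta/(12K)$. Set
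$$\mathcal B=\mathcal B_{r+1},\qquad\mathcal R=\mathcal B^c,\qquad V=\Pi_{\mathcal R}V_0,\qquad Y=\Pi_{\mathcal R}X\Pi_{\mathcal B_r^c}V_0.$$
Then $V$ and $Y$ have no large rows, and $\|X_{\mathcal R}V-Y\|_F\le\delta/12$.

Put $B_0=H-X_{\mathcal R}$ and $E=E_{\mathcal B}$. Let $y_l$ be the complex vectors formed from the corresponding pairs of columns of $Y$. Using (8), we have
$$\begin{gathered}\|x\|_-=1,\qquad\|x_{\mathcal S}\|\le\eta,\qquad\|\Pi_Ex\|\ge h,\\ \Big\|\sum_la_lw_l\Big\|\le(K+3)\eta,\qquad\|(B_0-z_l)w_l+y_l-x\|\le\delta\quad(1\le l\le d).\end{gathered}\tag{10}$$

**Step 4: Gaussian comparison.** Now fix a deterministic triple $(\Omega_0,\mathcal S,\mathcal B)$ satisfying (7) and $|\mathcal B|\le\tau N$. Condition on $B_0$, which is independent of $X_{\mathcal R}$. We need only consider $\|B_0-D\|\le2K$. The space $E$ is now deterministic, because $H\mathbb R^{\mathcal B}=B_0\mathbb R^{\mathcal B}$.

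Let $\mathcal C$ consist of all pairs $(V,Y)$, supported on $\mathcal R$ and without large rows, for which (10) holds for some real $x$ and some vectors $w_l$ agreeing with $V$ on $\mathcal R$. This set is deterministic. We bound the probability $\tilde p$ of Lemma 5.

Put $H'=B_0+\tilde X_{\mathcal R}$. By (F1), Lemma 2 and (7), outside an event of probability $3e^{-7N}$,
$$\|\Gamma\|,\|\Gamma'\|\le K,\qquad n_{D+\tilde X}(\Omega_1)\le|\mathcal S|-5\varepsilon N/8.$$
The matrices $H'$ and $D+\tilde X$ differ by rank at most $2\tau N$, and $\Omega_1$ has at most $b+2$ components. By interlacing, the spectral subspace $\mathcal P$ of $H'$ for $\Omega_1$ has dimension at most $|\mathcal S|-\varepsilon N/2$. Put $\mathcal Z=\Pi_E\mathbb R^{\mathcal S^c}$. Since $\dim E\ge(1-3\tau)N$,
$$\dim\mathcal P+\dim\mathcal Z\le\dim E-\varepsilon N/4.$$

Suppose some $(V,Y)\in\mathcal C$ has $\|\tilde X_{\mathcal R}V-Y\|_F\le\delta$. Then $\|(H'-z_l)w_l-x\|\le2\delta$ for each $l$. By the choice of $\delta$, $\|\hat f(H')x\|\le(K+4)\eta$. As $\|H'-D\|\le4K$, (F3) gives
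$$\operatorname{dist}(x,\mathcal P)\le\|f(H')x\|\le12K\eta.$$
The vector $\Pi_E(x-x_{\mathcal S})\in\mathcal Z$ has norm at least $h/2$. After normalization it is within $26K\eta/h$ of $\Pi_E\mathcal P$.

Condition also on $\Gamma'$, and put $B=B_0+\Gamma'_{\mathcal R}$. We have $BE\subset\mathbb R^{\mathcal R}$ because $E\perp B_0\mathbb R^{\mathcal B}$. We have $\|B\Pi_E\|\le\tau^{-1/2}+3K$ because $E\perp F$. Lemma 4 therefore gives
$$\tilde p\le3e^{-7N}+C_{\kappa,\tau}^N(26K\eta/h)^{\varepsilon N/4}.$$
Fix $\eta$ so small that $\tilde p\le4e^{-7N}$. This choice does not involve $d$, $\delta$ or $\mu$.

By Lemma 5, the configuration of Step 3 occurs for the given triple with probability at most $5e^{-4N}$. There are $O(4^N)$ triples. Hence, outside an exponentially unlikely event, $\|x_{\mathcal S}\|\ge\eta\|x\|_-$ for all the required $\Omega$, $\mathcal S$ and $x$. ∎

## Appendix C. Proof of Theorem 2

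Work on $\{\|X\|\le K\}$ and the event of Theorem 1 with $b=2$. For positive definite $Y$,
$$x^{\mathsf T}(I+DY^{-1}D)^{-1}x=\min_{x=x_0+Dy}\big(\|x_0\|^2+y^{\mathsf T}Yy\big).$$
The choice $Y=I$ gives $\|x\|_-^2$. The choice $Y=I+D\Pi_{\mathcal S}D$ gives the form $Q(x)=x^{\mathsf T}(I+N\Theta_{\mathcal S})^{-1}x$. Since $x_{\mathcal S}=(x_0)_{\mathcal S}+(Dy)_{\mathcal S}$, comparing the two minima yields
$$\tfrac13Q(x)\le\|x_{\mathcal S}\|^2+\|x\|_-^2\le3Q(x).$$
The eigenvalues of $Q$, in increasing order, are $q_j=(1+N\theta_j)^{-1}$. By Theorem 1, $\|x_{\mathcal S}\|^2\ge cQ(x)$ on $\mathcal{PW}_\omega$. The min–max principle gives $t_j\ge cq_j$.

For the converse, let $P$ project onto $\mathcal{PW}_\omega$. Since $k\omega^2\le N^2$, the eigenvalues of $H$ outside the band have modulus at most $\varepsilon^{-1/2}$. By (F3),
$$\|(I-P)x\|\le C\|R(\mathrm i)x\|\le C_1\sqrt{Q(x)}\qquad\text{for all }x.$$
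If $C_1\sqrt{q_j}>1/2$, then $t_j\le1\le4C_1^2q_j$. Otherwise, let $x$ range over the span of the first $j$ eigenvectors of $Q$. There $\|Px\|\ge\|x\|/2$ and $\|(Px)_{\mathcal S}\|\le C\sqrt{q_j}\,\|x\|$. The min–max principle gives $t_j\le Cq_j$.

This proves (2). Summing it and using $\operatorname{tr}\Theta_{\mathcal S}\le1$ bounds the error. ∎

## Appendix D. Proof of Theorem 3

**Step 1: Mixed moments, uniformly over sets.** Consider
$$Z_{\mathcal S}=N^{-1}\operatorname{tr}(Q_1XQ_2X\cdots Q_pX),\qquad Q_l\in\{I,\Pi_{\mathcal S}\}.$$
We use Wigner's expansion with a variance profile, as in [19]. A closed walk has zero expectation unless it uses each of its edges at least twice. Only walks with $p/2+1$ distinct vertices contribute more than $O(N^{-1/2})$ in total, and these traverse a tree twice. Thus, uniformly in $\mathcal S$, $\mathbb EZ_{\mathcal S}$ differs by $o(1)$ from the value at $a=\chi_{\mathcal S}$ of
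$$\sum_{\mathcal T}\int\prod_{\{v,v'\}\in\mathcal T}[W(1-W)](u_v,u_{v'})\prod_{v\text{ marked}}a(u_v)\,du.\tag{11}$$
The sum is over rooted plane trees with $p/2$ edges. A vertex is marked if the contour walk visits it at some step with $Q_l=\Pi_{\mathcal S}$.

Each variable carries at most one factor $a$, and products of one-variable functions span a dense subspace of $L_1$. Hence (11) is continuous on $\mathcal D$.

Altering $X_{ij}$ changes $Z_{\mathcal S}$ by at most
$$N^{-3/2}(|Y_{ij}|+|Y_{ji}|)+CN^{-2}(1+\|X\|)^p,$$
where the gradient matrix $Y$ of the trace has $\|Y\|\le p\|X\|^{p-1}$. Thus $\mathsf V\le C(1+\|X\|)^{2p}/N^2$. By (F1) and (F2), $\|Z_{\mathcal S}-\mathbb EZ_{\mathcal S}\|_{L^N}\le CN^{-1/2}$. There are $2^N$ sets, so
$$\Big\|\max_{\mathcal S}|Z_{\mathcal S}-\mathbb EZ_{\mathcal S}|\Big\|_{L^N}\le2CN^{-1/2}.$$

**Step 2: The spectral projection.** Convergence of $W_N$ in $L_2$ and the Eckart–Young theorem give
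$$\lim_{r\to\infty}\limsup_{N\to\infty}\sum_{j>r}\lambda_j(T)^2=0.\tag{12}$$
So $D$ is a matrix of bounded rank plus one that is arbitrarily small in the norm $N^{-1/2}\|\cdot\|_F$. By the resolvent identity and (F4), $N^{-1/2}\|f(H)-f(X)\|_F\to0$ for every $f\in C_0(\mathbb R)$.

By Step 1 and (F1), the spectral distribution of $X$ converges in probability to a law $\nu$ on $[-K,K]$. The same then holds for $H$. By Lemma 2, $\nu$ has no atoms. In particular, $k/N\to\rho$.

Choose $w$ with $\nu(|\lambda|\ge w)=\rho$. The projections $P=UU^{\mathsf T}$ and $1_{\{|\lambda|\ge w\}}(H)$ are nested, and their ranks differ by $o(N)$. Smooth this indicator near $\pm w$, replace $H$ by $X$, and approximate uniformly on $[-K,K]$. For each $\delta>0$ this gives a polynomial $\pi$, with $|\pi|\le1$ on $[-K,K]$, such that
$$\mathbb P\big(N^{-1/2}\|P-\pi(X)\|_F\le\delta\big)\to1.$$

Fix $p\ge1$. With probability tending to one, simultaneously for all $\mathcal S$, the moment $N^{-1}\sum_jt_j^p=N^{-1}\operatorname{tr}(P\Pi_{\mathcal S})^p$ is within $p\delta$ of $N^{-1}\operatorname{tr}(\pi(X)\Pi_{\mathcal S})^p$. By Step 1, the latter is uniformly approximated by a deterministic continuous function of $\chi_{\mathcal S}$.

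Every density is a limit of indicators $\chi_{\mathcal S}$, by Step 1 of Algorithm 1. The functions obtained for $\delta$ and $\delta'$ therefore differ by at most $p(\delta+\delta')$ on $\mathcal D$, and converge uniformly as $\delta\to0$. By Weierstrass approximation and the Riesz representation theorem, there are measures $\nu_a$ of mass $\rho$ on $[0,1]$, weakly continuous in $a$, such that
$$\max_{\mathcal S}\Big|\frac1N\sum_{j=1}^kg(t_j)-\int g\,d\nu_{\chi_{\mathcal S}}\Big|\to0\tag{13}$$
in probability for every continuous $g$. They depend only on $a$, $\rho$ and $W(1-W)$.

**Step 3: The small singular values.** Apply Theorem 2 with $\varepsilon=\frac12\min\{\rho,\alpha-\rho\}$, and let $c,C$ be its constants. Define
$$g(t)=\min\{1/t,C\},\qquad\mathcal E_W(a)=\int g\,d\nu_a.$$
By (13), uniformly in $\mathcal S$,
$$\operatorname{MSE}(G_N,\mathcal S)-\mathcal E_W(\chi_{\mathcal S})=\frac1N\sum_{j=1}^k(1/t_j-C)_++o(1).$$
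By (2), the normalized sum is at most $C\operatorname{tr}\Theta_{\mathcal S}$ and at least $\sum_{j\le\sqrt N}(c\theta_j-C/N)$. Since $\theta_j\le\lambda_j(T)^2$, (12) shows that the last expression is $c\operatorname{tr}\Theta_{\mathcal S}-o(1)$. This proves (3).

Finally, (12) implies that for each $\delta>0$ only $o(N)$ indices have $N\theta_j>\delta$. By (2), $\nu_a$ is supported on $[1/C,1]$ whenever $\int a=\alpha$. For these densities $\mathcal E_W(a)=\int t^{-1}d\nu_a$, independently of the truncation. ∎

## Appendix E. Proof of Theorem 4

We bound the residual by a leave-one-out argument from ridge regression [20]. Put $w_i=De_i$ and $\Sigma_{\mathcal J}=\sum_{i\in\mathcal J}w_iw_i^{\mathsf T}$. Since $\|w_i\|\le1$, we have $I+\Sigma_{\mathcal J\cup\{i\}}\preceq2(I+\Sigma_{\mathcal J})$. Hence
$$\operatorname{tr}\Theta_{\mathcal J}=\frac1N\sum_iw_i^{\mathsf T}(I+\Sigma_{\mathcal J})^{-1}w_i\le\frac2N\sum_iw_i^{\mathsf T}(I+\Sigma_{\mathcal J\cup\{i\}})^{-1}w_i.$$
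Choose $i$ uniformly and condition on the size $q'\in\{q,q+1\}$ of $\mathcal J'=\mathcal J\cup\{i\}$. Then $\mathcal J'$ is a uniform set of that size, and $i$ is uniform within it. The conditional mean of the last quadratic form is
$$\frac1{q'}\,\mathbb E\operatorname{tr}\big[\Sigma_{\mathcal J'}(I+\Sigma_{\mathcal J'})^{-1}\big].$$
This trace is concave in $\Sigma_{\mathcal J'}$, and $\mathbb E\Sigma_{\mathcal J'}=q'T^2$. Therefore, for every $r$,
$$\mathbb E\operatorname{tr}\Theta_{\mathcal J}\le2\sum_j\frac{\lambda_j(T)^2}{1+q\lambda_j(T)^2}\le\frac{2r}q+2\sum_{j>r}\lambda_j(T)^2.\tag{14}$$
By (12), a suitable fixed $q$ makes this arbitrarily small for all large $N$.

The output $\mathcal S_N$ contains $\mathcal J$, so $\Theta_{\mathcal S_N}\preceq\Theta_{\mathcal J}$. Step 1 of the algorithm selects exactly $\lfloor N\int_0^{i/N}a\rfloor$ of the first $i$ nodes. Counting the changes in Steps 2 and 3 gives
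$$\mathsf d(\chi_{\mathcal S_N},a)\le\frac{2q+3}N+\Big|\int a-\alpha\Big|.\tag{15}$$

Since $\mathcal D$ is compact, $\mathcal E_W$ is uniformly continuous and attains its minimum $\mathcal E^*$ over densities of mass $\alpha$. The lower bound in (3) gives $\operatorname{OPT}(G_N)\ge\mathcal E^*-o(1)$. Applying the algorithm to a minimizer gives
$$\operatorname{OPT}(G_N)\le\mathcal E^*+C\operatorname{tr}\Theta_{\mathcal J}+o(1).$$
By (14) and Markov's inequality, $\operatorname{OPT}(G_N)\to\mathcal E^*$ in probability.

Now take $a=\chi_{\mathcal S_n}$ and $N\ge n$. The right side of (15) is at most $(2q+4)/n$. Use the upper bound in (3) on $G_N$, uniform continuity, and the lower bound in (3) on $G_n$. This gives
$$\operatorname{MSE}(G_N,\mathcal S_N)\le\operatorname{MSE}(G_n,\mathcal S_n)+C\operatorname{tr}\Theta_{\mathcal J}+o(1).$$
For fixed $q$, the term $o(1)$ is uniform in $\mathcal S_n$ and tends to zero in probability as $n\to\infty$, uniformly in $N\ge n$. Both optimal values converge to $\mathcal E^*$. Choosing $q$ by (14), and then $n_0$, completes the proof. ∎

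## References

[1] I. Pesenson, "Sampling in Paley–Wiener spaces on combinatorial graphs," *Trans. Amer. Math. Soc.*, 2008.

[2] S. Chen, R. Varma, A. Sandryhaila and J. Kovačević, "Discrete signal processing on graphs: Sampling theory," *IEEE Trans. Signal Process.*, 2015.

[3] A. Anis, A. Gadde and A. Ortega, "Efficient sampling set selection for bandlimited graph signals using graph spectral proxies," *IEEE Trans. Signal Process.*, 2016.

[4] G. Puy, N. Tremblay, R. Gribonval and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Appl. Comput. Harmon. Anal.*, 2018.

[5] M. Ravichandran, "Principal submatrices, restricted invertibility and a quantitative Gauss–Lucas theorem," arXiv:1609.04187.

[6] A. Parada-Mayorga and A. Ribeiro, "Sampling and uniqueness sets in graphon signal processing," arXiv:2401.06279.

[7] T. Le, L. Ruiz and S. Jegelka, "A Poincaré inequality and consistency results for signal sampling on large graphs," *ICLR*, 2024.

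[8] M. Rudelson and R. Vershynin, "No-gaps delocalization for general random matrices," *Geom. Funct. Anal.*, 2016.

[9] E. Rebrova and P. Salanevich, "On graph uncertainty principle and eigenvector delocalization," arXiv:2306.15810.

[10] L. Lovász, *Large Networks and Graph Limits*, AMS, 2012.

[11] K. W. Wachter, "The limiting empirical measure of multiple discriminant ratios," *Ann. Statist.*, 1980.

[12] D. Voiculescu, K. Dykema and A. Nica, *Free Random Variables*, AMS, 1992.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[14] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013.

[15] Y. He, A. Knowles and R. Rosenthal, "Isotropic self-consistent equations for mean-field random matrices," *Probab. Theory Related Fields*, 2018.

[16] S. Chatterjee, "A simple invariance theorem," arXiv:math/0508213.

[17] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Inf. Inference*, 2018.

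[18] Q. Han and Y. Shen, "Universality of regularized regression estimators in high dimensions," *Ann. Statist.*, 2023.

[19] Y. Zhu, "A graphon approach to limiting spectral distributions of Wigner-type matrices," *Random Structures Algorithms*, 2020.

[20] J. Mourtada and L. Rosasco, "An elementary analysis of ridge regression with random design," *C. R. Math.*, 2022.
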